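# Stackelberg–Nash null controllability through multiplicative noise for stochastic parabolic equations with dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a hierarchical control problem for a forward stochastic heat equation with dynamic boundary conditions, in which any number of followers act on the drift. We assume that the observation regions are relatively compact in the domain and that, near them, the coefficients are smooth in space and the multiplicative noise is nondegenerate. The followers' regions have mildly regular boundaries, their penalties are large, and their targets decay at the final time. Null controllability then holds for every relative position of the control and observation regions. If one follower observes part of its own control region, the leader in the drift can be removed. For constant coefficients, equal in the bulk and on the boundary, a single leader acting on the noise near the observation regions suffices if and only if the noise coefficient is nonzero. The proofs combine a hidden regularity property of the adjoint system with Carleman estimates.

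## 1. Introduction

In a hierarchical control problem, several agents act on one system with different aims. The leaders announce their controls first. The followers then choose a Nash equilibrium, that is, controls from which none of them gains by deviating alone. One may think of tenants who each regulate the temperature of one room, while a manager wants the whole building to reach a given state at a given time. The manager has to anticipate their reaction, and may also try to use it.

The approximate controllability problem for this Stackelberg–Nash strategy was studied in [6]. For the deterministic heat equation, null controllability was proved in [2] when the followers share an observation region that meets the leader's control region. The paper [1] allows two different observation regions, both of which meet the leader's region. Dynamic boundary conditions are treated in [4].

Oukdach, Boulite, Elgrou and Maniar [17] solved the stochastic problem with dynamic boundary conditions. They use a leader $u_1$ in the drift, supported in $G_0$, and two leaders $u_2,u_3$ in the bulk and boundary noise. Their two observation regions satisfy
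$$G_{1,d}=G_{2,d},\qquad G_{1,d}\cap G_0\neq\emptyset. \tag{1.1}$$
The same hypothesis appears in the Dirichlet case [18], where weakening it is proposed as a problem. See [7, 8] for coupled systems and abstract equations. Controls in the noise already occur in [20]. They can be avoided for space-independent coefficients [10], but not in general [9].

In [17], the leaders $u_2,u_3$ are regarded as a technical supplement to $u_1$. We ask whether the roles can be reversed: **can a leader who acts only on the noise induce the followers to bring the system to rest?** Without followers, and with deterministic coefficients, such a leader cannot even change the mean of the state.

The answer is positive when the multiplicative noise is nondegenerate near the observation regions. We assume that these regions stay away from the boundary and that the coefficients are smooth in space near them. We also assume mildly regular regions, large penalties and decaying targets. We then prove the following.

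- With the three leaders of [17], both conditions in (1.1) can be dropped, for any number of followers.
- The leader $u_1$ is unnecessary if some follower observes part of its own control region.
- For constant coefficients, equal in the bulk and on the boundary, $u_2$ alone suffices. It can be supported near the observation regions, and no overlap of regions is needed. This fails if the noise coefficient is zero.

Informally, the variance $|a_2y+u_2|^2$ of the noise contains the term $2a_2yu_2$. The leader can therefore change the followers' incentive to move the state $y$.

The proof has three stages. (i) We reduce the problem to the observability of a coupled backward–forward system. (ii) We show that the martingale integrand of the backward component controls the jumps that the coupling terms would have across the boundaries of the regions. These terms then satisfy a closed system, up to controlled errors. (iii) Since they have compact support, Carleman estimates bound them without any observation of the drift.

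The principle that a small semimartingale has a small martingale part is familiar from Norris' lemma and from Malliavin calculus for stochastic PDEs [15, 16], although we do not use those results. Our final iteration in time follows [14, 19].

Section 2 states the results. Sections 3 and 4 treat well-posedness and the Nash equilibrium. Section 5 contains the regularity argument, and Section 6 the Carleman estimates. The theorems are proved in Section 7 and discussed in Section 8.

## 2. Problem formulation and the main results

Let $T>0$, and let $G\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. Let $G_0$, $G_i$ and $G_{i,d}$ ($1\le i\le m$, $m\ge1$) be nonempty open subsets of $G$. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathcal F$ indicates spaces of adapted processes.

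Set $\mathbb L^2=L^2(G)\times L^2(\Gamma)$. Bold letters denote pairs, such as $\mathbf y=(y,y_\Gamma)$. A function $f$ on $G$ is identified with $(f,0)$, and $\chi_E\mathbf y=(\chi_Ey,0)$ for $E\subset G$. For an interval $I$, we write
$$\|\xi\|^2=\mathbb E|\xi|_{\mathbb L^2}^2,\qquad \|X\|_I^2=\int_I\|X(t)\|^2dt,\qquad \|X\|_{I,s}^2=\mathbb E\int_I|X(t)|^2_{H^s(\mathbb R^N)}dt.$$

We consider the equation of [17] with $m$ followers:
$$
\begin{cases}
dy-\Delta y\,dt=\big[a_1y+\chi_{G_0}u_1+\sum_{i}\chi_{G_i}v_i\big]dt+(a_2y+u_2)\,dW&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=b_1y_\Gamma\,dt+(b_2y_\Gamma+u_3)\,dW&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma,\qquad \mathbf y(0)=\mathbf y_0\in\mathbb L^2.
\end{cases}\tag{2.1}
$$
Here $a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$ and $b_1,b_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma))$. The leaders $u=(u_1,u_2,u_3)$ belong to
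$$\mathcal U=L^2_{\mathcal F}(0,T;L^2(G_0))\times L^2_{\mathcal F}(0,T;L^2(G))\times L^2_{\mathcal F}(0,T;L^2(\Gamma)),$$
and their cost is $J(u)=\frac12|u|_{\mathcal U}^2$. The $i$-th follower has a target $y_{i,d}\in L^2_{\mathcal F}(0,T;L^2(G_{i,d}))$, chooses $v_i\in L^2_{\mathcal F}(0,T;L^2(G_i))$, and pays
$$J_i(u,v)=\frac{\alpha_i}2\|\chi_{G_{i,d}}(y-y_{i,d})\|^2_{(0,T)}+\frac{\beta_i}2\|v_i\|^2_{(0,T)},\qquad \alpha_i,\beta_i>0.$$
A Nash equilibrium associated with $u$ is a family $v=(v_i)$ in which each $v_i$ minimizes $J_i$ when the other controls are fixed.

We use the following assumptions.

**(A1)** The characteristic functions of $G_i$ and $G_{i,d}$, $1\le i\le m$, belong to $H^{s_0}(\mathbb R^N)$ for some $s_0\in(0,1/2)$. All the sets $\overline{G_{i,d}}$ lie in an open set $U\Subset G$.

**(A2)** The functions $a_1$, $a_2$, $1/a_2$, and each of their spatial derivatives, are bounded on $\Omega\times(0,T)\times U$.

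**(A3)** $\kappa:=\sum_i\alpha_i/\beta_i\le\kappa_0$, where $\kappa_0>0$ is a small constant depending only on $T$ and the sup norms of $a_1,a_2,b_1,b_2$.

The first part of (A1) holds for Lipschitz sets and, more generally, for sets of finite perimeter. The set $U$ need not be connected.

**Definition 2.1.** Let $\mathcal U_0$ be a closed subspace of $\mathcal U$. Equation (2.1) is *Stackelberg–Nash null controllable with leaders in $\mathcal U_0$* if there are $C,K>0$ such that the following holds with $\rho(t)=e^{K/(T-t)}$. For every $\mathbf y_0\in\mathbb L^2$ and all targets with $\|\rho y_{i,d}\|_{(0,T)}<\infty$, some $\widehat u\in\mathcal U_0$ and its Nash equilibrium give $\mathbf y(T)=0$ almost surely. Moreover, $\widehat u$ minimizes $J$ among such controls, and
$$|\widehat u|_{\mathcal U}\le C\Big(|\mathbf y_0|_{\mathbb L^2}+\sum_i\|\rho y_{i,d}\|_{(0,T)}\Big).$$

**Theorem 2.1.** *Under* (A1)–(A3), *equation* (2.1) *is Stackelberg–Nash null controllable with leaders in $\mathcal U$, whatever the relative position of the sets $G_0,G_i,G_{i,d}$.*

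**Theorem 2.2.** *Assume* (A1)–(A3), *and that $G_i\cap G_{i,d}\ne\emptyset$ for some $i$. Then* (2.1) *is Stackelberg–Nash null controllable with leaders in $\{u\in\mathcal U:u_1=0\}$.*

**Theorem 2.3.** *Assume* (A1) *and* (A3), *and let $a_1=b_1=a$ and $a_2=b_2=b$ be real constants. Then* (2.1) *is Stackelberg–Nash null controllable with leaders in*
$$\{u\in\mathcal U:\ u_1=0,\ u_3=0,\ u_2=\chi_Uu_2\}$$
*if and only if $b\ne0$.*

## 3. Well-posedness of equations

Define $\mathcal A\mathbf y=(\Delta y,\Delta_\Gamma y_\Gamma-\partial_\nu y)$ on $\{\mathbf y\in H^2(G)\times H^2(\Gamma):y_\Gamma=y|_\Gamma\}$. This operator is self-adjoint and dissipative on $\mathbb L^2$ [13]. Put $B_j\mathbf y=(a_jy,b_jy_\Gamma)$. The next result is standard; see [12, Chapters 3 and 4] and [17, Section 3].

**Proposition 3.1.** *Let $0<\tau\le T$. For square integrable adapted data, the equations*
$$d\mathbf y=(\mathcal A\mathbf y+B_1\mathbf y+\mathbf f)\,dt+(B_2\mathbf y+\mathbf g)\,dW,\qquad \mathbf y(0)\text{ given},\tag{3.1}$$
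$$d\mathbf z=(-\mathcal A\mathbf z-B_1\mathbf z-B_2\mathbf Z+\mathbf f)\,dt+\mathbf Z\,dW,\qquad \mathbf z(\tau)\text{ given},\tag{3.2}$$
*have unique mild solutions on $[0,\tau]$. With $C$ depending only on $T$ and the sup norms of the coefficients,*
$$\sup_{t\le\tau}\|\mathbf y(t)\|\le C\big(\|\mathbf y(0)\|+\|\mathbf f\|_{(0,\tau)}+\|\mathbf g\|_{(0,\tau)}\big),$$
$$\sup_{t\le\tau}\|\mathbf z(t)\|+\|\mathbf Z\|_{(0,\tau)}\le C\big(\|\mathbf z(\tau)\|+\|\mathbf f\|_{(0,\tau)}\big).$$

We also need the heat equation on the whole space.

**Lemma 3.1.** *Let $I=(t_1,t_2)\subset(0,T)$, $s\in\mathbb R$, $f\in L^2_{\mathcal F}(I;H^s(\mathbb R^N))$ and $g\in L^2_{\mathcal F}(I;H^{s+1}(\mathbb R^N))$.*

(a) *The problem $dp+\Delta p\,dt=f\,dt+P\,dW$, $p(t_2)=0$, has a unique solution, and $\|p\|_{I,s+2}+\|P\|_{I,s+1}\le C\|f\|_{I,s}$.*

(b) *The problem $dp-\Delta p\,dt=f\,dt+g\,dW$, $p(t_1)=0$, has a unique solution, and $\|p\|_{I,s+2}\le C(\|f\|_{I,s}+\|g\|_{I,s+1})$.*

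For $s=-1$ this is the usual variational theory, with $C=C(T)$. Applying $(1-\Delta)^{(s+1)/2}$ gives the general case. By uniqueness, the solutions do not depend on the value of $s$ used.

## 4. Existence, uniqueness, and characterization of the Nash equilibrium

Write
$$\chi_i=\chi_{G_{i,d}},\qquad c_i=\frac{\alpha_i}{\beta_i}\chi_{G_i},\qquad c=\sum_i\chi_ic_i.$$
Let $S\mathbf f$ be the solution of (3.1) on $[0,T]$ with $\mathbf y(0)=0$ and $\mathbf g=0$. Let $S^*$ be the adjoint of $S$ in $L^2_{\mathcal F}(0,T;\mathbb L^2)$.

**Proposition 4.1.** *Under* (A3), *every $u\in\mathcal U$ has a unique Nash equilibrium. It is characterized by*
$$v_i=-c_i\,S^*\big[\chi_i(y-y_{i,d})\big],\qquad 1\le i\le m.\tag{4.1}$$

*Proof.* We have $\mathbf y=\mathbf y^u+S\sum_jv_j$, where $\mathbf y^u$ is the state for $v=0$. Since $J_i$ is convex and differentiable in $v_i$, the equilibrium conditions are exactly (4.1). In the norm $\sum_i\|v_i\|_{(0,T)}$, the right-hand side of (4.1) has Lipschitz constant at most $\kappa|S|^2$. It is therefore a contraction for small $\kappa_0$. ∎

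For $\boldsymbol\phi_T\in L^2_{\mathcal F_T}(\Omega;\mathbb L^2)$, the adjoint system is
$$
\begin{cases}
d\boldsymbol\phi+\mathcal A\boldsymbol\phi\,dt=(-B_1\boldsymbol\phi-B_2\boldsymbol\Phi+F)\,dt+\boldsymbol\Phi\,dW,&\boldsymbol\phi(T)=\boldsymbol\phi_T,\\
d\mathbf h_i-\mathcal A\mathbf h_i\,dt=(B_1\mathbf h_i+c_i\phi)\,dt+B_2\mathbf h_i\,dW,&\mathbf h_i(0)=0,\\
F=\sum_i\chi_ih_i,
\end{cases}\tag{4.2}
$$
where $\boldsymbol\Phi=(\Phi,\widehat\Phi)$.

**Proposition 4.2.** *Under* (A3), *system* (4.2) *has a unique solution. For $0<\tau\le T$,*
$$\sup_{t\le\tau}\Big(\|\boldsymbol\phi(t)\|+\sum_i\|\mathbf h_i(t)\|\Big)+\|\boldsymbol\Phi\|_{(0,\tau)}\le C\|\boldsymbol\phi(\tau)\|.\tag{4.3}$$
*If the followers play* (4.1), *then*
$$\mathbb E\langle\mathbf y(T),\boldsymbol\phi_T\rangle=\langle\mathbf y_0,\boldsymbol\phi(0)\rangle+\big\langle u,(\chi_{G_0}\phi,\Phi,\widehat\Phi)\big\rangle_{\mathcal U}+\sum_i\mathbb E\int_0^T\langle y_{i,d},\chi_ih_i\rangle\,dt.\tag{4.4}$$

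*Proof.* Given $F$, solve the first equation of (4.2) and form $\sum_i\chi_iS(c_i\phi)$. By Proposition 3.1, this map is a contraction for small $\kappa_0$. The same proposition gives
$$\sum_i\sup_{t\le\tau}\|\mathbf h_i(t)\|\le C\kappa\sup_{t\le\tau}\|\boldsymbol\phi(t)\|.$$
Inserting this in the backward estimate and absorbing proves (4.3).

Itô's formula for $\langle\mathbf y,\boldsymbol\phi\rangle$ gives (4.4) with $\mathbb E\int_0^T\big(\langle y,F\rangle+\sum_i\langle v_i,\phi\rangle\big)dt$ in place of the last term. By (4.1) and $\mathbf h_i=S(c_i\phi)$,
$$\mathbb E\int_0^T\langle v_i,\phi\rangle\,dt=-\mathbb E\int_0^T\langle y-y_{i,d},\chi_ih_i\rangle\,dt,$$
and (4.4) follows. ∎

## 5. Regularity across the interfaces

We assume (A1)–(A3) in this section and the next. The terms $F$ and $c\phi$ contain characteristic functions. We shall prove that the Laplacian commutes with these factors, up to errors controlled by $\Phi|_U$.

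We first introduce notation for such errors. Given a solution of (4.2), let $\mathcal O$ be any positive number with $\mathcal O\ge\|\chi_U\Phi\|_{(0,T)}$. For $T/2\le\tau\le T$ and $0<\delta\le T/8$, set
$$M(\tau)=\mathcal O+\sup_{t\le\tau}\|\boldsymbol\phi(t)\|,\qquad I_\delta=(\delta,\tau-\delta).$$
A nonnegative quantity $x$, depending on $(\boldsymbol\phi_T,\mathcal O,\tau,\delta)$, is called

- *moderate* if $x\le e^{C/\delta}M(\tau)$;
- *negligible* if $x\le e^{C/\delta}\mathcal O^\gamma M(\tau)^{1-\gamma}$.

Here $C>0$ and $\gamma\in(0,1)$ must be independent of $(\boldsymbol\phi_T,\mathcal O,\tau,\delta)$. Negligible quantities are moderate. If $x$ is negligible and $x'$ is moderate, then $x^\vartheta(x')^{1-\vartheta}$ is negligible for $0<\vartheta<1$. Both notions are preserved when $\delta$ is replaced by a fixed fraction of $\delta$.

**Definition 5.1.** Let $X$ be an adapted process, built from the solution of (4.2), with values in the distributions on $U$. Each condition below is required for every $\zeta\in C_c^\infty(U)$.

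- $X\in\mathcal B^s$ if $\|\zeta X\|_{I_\delta,s}$ is moderate.
- $X\in\mathcal N$ if $\|\zeta X\|_{I_\delta,r}$ is negligible for some fixed $r\in\mathbb R$.
- $X\in\mathcal R^s$ if $\zeta X=X'+X''$ on $I_\delta$, where $X',X''$ are adapted, $\|X'\|_{I_\delta,s}$ is moderate, and $\|X''\|_{I_\delta,r}$ is negligible for some fixed $r$.

The decomposition may depend on $(\boldsymbol\phi_T,\mathcal O,\tau,\delta)$. We put $\mathcal B^{s+}=\bigcup_{\epsilon>0}\mathcal B^{s+\epsilon}$ and define $\mathcal R^{s+}$ in the same way.

These classes are vector spaces, and $\mathcal B^s+\mathcal N\subset\mathcal R^s$. They are stable under multiplication by $a_1$, $a_2^{\pm1}$ and their derivatives. A spatial derivative lowers $s$ by one and preserves $\mathcal N$. By the choice of $\mathcal O$, we have $\Phi\in\mathcal N$.

A *step function* will mean a polynomial in the functions $\chi_{G_i}$ and $\chi_{G_{i,d}}$, $1\le i\le m$.

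**Lemma 5.1.**

(a) *If $X\in\mathcal N\cap\mathcal B^{0+}$, then $\|\zeta X\|_{I_\delta,0}$ is negligible. In particular, $kX\in\mathcal N$ for every step function $k$.*

(b) *If $X\in\mathcal R^{s+1}$ and $\Delta X\in\mathcal R^s$, then $X\in\mathcal R^{s+2}$.*

(c) *Multiplication by a step function preserves $\mathcal B^{0+}$.*

*Proof.* Part (a) is Sobolev interpolation. For (b), write $\zeta X=(1-\Delta)^{-1}(\zeta X-\zeta\Delta X-[\Delta,\zeta]X)$.

For (c), let $\chi$ be one of the characteristic functions in (A1), and let $w\in H^s$ with $0<s<1$. Choose $p_0>2$ with $H^s\subset L^{p_0}$, and let $1/p_0+1/p_1=1/2$. Write $D_z w=w(\cdot+z)-w$. Since $D_z\chi$ takes only the values $0,\pm1$,
$$|D_z(\chi w)|_{L^2}\le|D_zw|_{L^2}+|D_z\chi|_{L^2}^{2/p_1}|w|_{L^{p_0}}\le C\big(|z|^s+|z|^{2s_0/p_1}\big)|w|_{H^s}.$$
Thus multiplication by $\chi$ is bounded from $H^s$ to $H^{s'}$ for $0<s'<\min(s,2s_0/p_1)$. ∎

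In the rest of this section, equations are understood in $U$, on compact subintervals of $(0,T)$.

**Lemma 5.2.** *Let $\mathcal K$ stand for $\mathcal B$ or for $\mathcal R$. Let $p\in\mathcal B^r$ for some $r$, and let $f\in\mathcal K^s$.*

(a) *If $dp+\Delta p\,dt=f\,dt+P\,dW$, then $p\in\mathcal K^{s+2}$ and $P\in\mathcal K^{s+1}$. The same holds if $-a_1p$ is added to $f$.*

(b) *If $dp-\Delta p\,dt=f\,dt+g\,dW$ with $g\in\mathcal K^{s+1}$, then $p\in\mathcal K^{s+2}$.*

*Proof.* Take $\psi\in C_c^\infty(I_{\delta/2})$ equal to one on $I_\delta$, with $0\le\psi\le1$ and $|\psi'|\le C/\delta$. The process $\psi\zeta p$ solves the corresponding problem of Lemma 3.1 with source
$$\psi\zeta f+\psi'\zeta p\pm\psi[\Delta,\zeta]p,$$
and possibly the additional term $-\psi\zeta a_1p$.

Suppose $p\in\mathcal K^r$, and put $s'=\min(s,r-1)$. The source is moderate in $H^{s'}$, up to a negligible part when $\mathcal K=\mathcal R$. Apply Lemma 3.1 to each part, splitting $\psi\zeta g$ in the same way in case (b). By linearity and uniqueness, $p\in\mathcal K^{s'+2}$, and $P\in\mathcal K^{s'+1}$ in case (a). Finitely many repetitions reach $s'=s$. ∎

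The next lemma shows that a source term which is an Itô process must have a regular diffusion coefficient.

**Lemma 5.3.** *Let $p,V\in\mathcal B^r$ for some $r$. Suppose that*
$$dp+\Delta p\,dt=(V+R)\,dt+P\,dW,\qquad dV=f\,dt+g\,dW,$$
*with $R\in\mathcal R^{2+}$ and $f\in\mathcal B^{0+}$. Then $\Delta P-g\in\mathcal R^{1+}$.*

*Proof.* The process $w=\Delta p-V$ satisfies
$$dw+\Delta w\,dt=(\Delta R-f)\,dt+(\Delta P-g)\,dW.\tag{5.1}$$
Apply Lemma 5.2(a). ∎

We also need a quantitative form of the classical fact that the gradient of a Sobolev function vanishes almost everywhere on its zero set.

**Lemma 5.4.** *Let $V=\sum_ik_iw_i$ be a finite sum, with step functions $k_i$ and $w_i\in\mathcal B^{1+}$. If $V\in\mathcal R^{1+}$, then $\partial_jV-\sum_ik_i\partial_jw_i\in\mathcal N$ for every $j$.*

*Proof.* Fix $0<\epsilon<1$. We claim that there are $C>0$ and $\vartheta\in(0,1)$ such that
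$$|\nabla w|_{L^2(E)}\le C|w|_{L^2(E)}^{\vartheta}\,|w|_{H^{1+\epsilon}}^{1-\vartheta}\tag{5.2}$$
for every measurable set $E$ and every $w\in H^{1+\epsilon}(\mathbb R^N)$ supported in $\overline U$.

Normalize $|w|_{H^{1+\epsilon}}=1$, and let $w_\ell=\max(-\ell,\min(w,\ell))$. Then
$$\int_{\{|w|<\ell\}}|\nabla w|^2=\int\nabla w\cdot\nabla w_\ell\le|w_\ell|_{H^{1-\epsilon}}\le|w_\ell|_{L^2}^{\epsilon}|w_\ell|_{H^1}^{1-\epsilon}\le C\ell^\epsilon.$$
By Sobolev embedding, $\nabla w$ is bounded in some $L^{p_0}$ with $p_0>2$. The inequalities of Hölder and Chebyshev give
$$\int_{E\cap\{|w|\ge\ell\}}|\nabla w|^2\le C\big(|w|_{L^2(E)}/\ell\big)^{2-4/p_0}.$$
Take $\ell=|w|_{L^2(E)}^{1/2}$, or let $\ell\to0$ if this number vanishes. This proves (5.2).

Now write $\zeta V=V'+V''$ as in Definition 5.1. After multiplication by a cutoff, both parts are supported in $U$. By Lemma 5.1(c), $V''=\zeta V-V'$ is moderate in a Sobolev space of positive order. By interpolation, it is negligible in $L^2$.

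Partition $U$ into finitely many measurable sets $E$ on which each $k_i$ has a constant value $k_i^E$. The function $w=V'-\sum_ik_i^E\zeta w_i$ is moderate in some $H^{1+\epsilon}$ and equals $-V''$ on $E$. Apply (5.2) to $w$, use Hölder's inequality on $\Omega\times I_\delta$, and sum over $E$. It follows that $\nabla V'-\sum_ik_i\nabla(\zeta w_i)$ is negligible in $L^2$. Finally, $\nabla V''$ is negligible in $H^{-1}$, and
$$\nabla(\zeta V)-\sum_ik_i\nabla(\zeta w_i)=\zeta\Big(\nabla V-\sum_ik_i\nabla w_i\Big).$$
This proves the lemma. ∎

We return to system (4.2). Denote its drifts in $U$ by
$$\dot\phi=-\Delta\phi-a_1\phi-a_2\Phi+F,\qquad \dot h_i=\Delta h_i+a_1h_i+c_i\phi.$$

**Lemma 5.5.** *We have $\phi,h_i\in\mathcal B^{2+}$ and $\Phi,\dot\phi,\dot h_i\in\mathcal B^{1+}$.*

*Proof.* By (4.3), $\phi,\Phi,h_i\in\mathcal B^0$. Lemma 5.2 gives $\phi\in\mathcal B^2$ and $\Phi,h_i\in\mathcal B^1$, and then $h_i\in\mathcal B^2$. By Lemma 5.1(c), $F,c_i\phi\in\mathcal B^{0+}$. Another application of Lemma 5.2 gives $\phi,h_i\in\mathcal B^{2+}$ and $\Phi\in\mathcal B^{1+}$.

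In particular, $\dot\phi,\dot h_i\in\mathcal B^{0+}$. The Itô differentials of $\phi$ and $h_i$ therefore hold locally in $L^2$ and may be multiplied by step functions. The process $q_i=\Delta h_i+c_i\phi$ satisfies
$$dq_i-\Delta q_i\,dt=\big[\Delta(a_1h_i)+c_i\dot\phi\big]dt+\big[\Delta(a_2h_i)+c_i\Phi\big]dW.$$
Both brackets belong to $\mathcal B^{0+}$. Hence $q_i\in\mathcal B^{1+}$, and so $\dot h_i=q_i+a_1h_i\in\mathcal B^{1+}$.

By the computation in (5.1), $\Delta\phi-F$ solves a backward heat equation with source
$$-\Delta(a_1\phi+a_2\Phi)-\sum_i\chi_i\dot h_i\in\mathcal B^{(-1)+}.$$
Thus $\Delta\phi-F\in\mathcal B^{1+}$, which gives $\dot\phi\in\mathcal B^{1+}$. ∎

By this lemma, the differentials of $\partial_j\phi$ and $\partial_jh_i$ may also be multiplied by step functions.

**Proposition 5.1.** *Let $V=\sum_ik_ih_i$ with step functions $k_i$. Suppose that*
$$dp+\Delta p\,dt=(-a_1p+V+n)\,dt+P\,dW,\qquad p\in\mathcal B^0,\quad n,P\in\mathcal N.$$
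*Then $V\in\mathcal R^{2+}$ and, for some $n'\in\mathcal N$,*
$$dV-\Delta V\,dt=\Big(a_1V+\sum_ik_ic_i\phi+n'\Big)dt+a_2V\,dW.\tag{5.3}$$

*Proof.* Since $V\in\mathcal B^{0+}$, Lemma 5.2 gives $p\in\mathcal R^{2+}$. We have $dV=\sum_ik_i\dot h_i\,dt+a_2V\,dW$, with drift in $\mathcal B^{0+}$. Lemma 5.3, with $R=n-a_1p$, gives $\Delta P-a_2V\in\mathcal R^{1+}$. Since $P\in\mathcal N$ and we may divide by $a_2$, we obtain $V\in\mathcal R^{1+}$.

It follows that $p\in\mathcal R^{3+}$. By Lemma 5.4, $\partial_jV-V_j\in\mathcal N$, where $V_j=\sum_ik_i\partial_jh_i$. Differentiating the equation for $p$ gives
$$d\partial_jp+\Delta\partial_jp\,dt=(V_j+R_j)\,dt+\partial_jP\,dW,$$
where $R_j=\partial_j(n-a_1p)+\partial_jV-V_j\in\mathcal R^{2+}$. Moreover,
$$dV_j=\sum_ik_i\partial_j\dot h_i\,dt+(a_2V_j+V\partial_ja_2)\,dW,$$
and this drift belongs to $\mathcal B^{0+}$ by Lemma 5.5. Lemma 5.3 now gives $V_j\in\mathcal R^{1+}$.

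Apply Lemma 5.4 to $V_j$ and sum over $j$. We find
$$n':=\sum_ik_i\Delta h_i-\Delta V\in\mathcal N.$$
This proves (5.3). It also shows that $\Delta V\in\mathcal R^{0+}$, so $V\in\mathcal R^{2+}$ by Lemma 5.1(b). ∎

**Proposition 5.2.** *There are $n_1,n_2,n_3\in\mathcal N$ such that $(X_1,X_2,X_3)=(c\phi,cF,F)$ satisfies*
$$
\begin{cases}
dX_1+\Delta X_1\,dt=(-a_1X_1+X_2+n_1)\,dt+c\Phi\,dW,\\
dX_2-\Delta X_2\,dt=(a_1X_2+cX_1+n_2)\,dt+a_2X_2\,dW,\\
dX_3-\Delta X_3\,dt=(a_1X_3+X_1+n_3)\,dt+a_2X_3\,dW.
\end{cases}\tag{5.4}
$$

*Proof.* **Step 1.** Apply Proposition 5.1 with $p=\phi$, $V=F$, $P=\Phi$ and $n=-a_2\Phi$. This gives the third equation of (5.4), and $F\in\mathcal R^{2+}$.

Set $p=2\Delta\phi-F$ and $P=2\Delta\Phi-a_2F$. From (4.2) and the equation just obtained,
$$dp+\Delta p\,dt=(-c\phi+R)\,dt+P\,dW,\qquad R=-2\Delta(a_1\phi+a_2\Phi)-a_1F-n_3.\tag{5.5}$$
By Lemma 5.2(a),
$$F\in\mathcal R^s\quad\Longrightarrow\quad\phi\in\mathcal R^{s+2}\quad\text{and}\quad R\in\mathcal R^s.\tag{5.6}$$

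**Step 2.** By (5.6), $R\in\mathcal R^{2+}$. Lemma 5.3, applied to (5.5) with $V=-c\phi$, gives $\Delta P+c\Phi\in\mathcal R^{1+}$. Hence $\Delta(a_2F)\in\mathcal R^{1+}$, and $F\in\mathcal R^{3+}$ by Lemma 5.1(b).

The process $q=\Delta F+c\phi$ satisfies
$$dq-\Delta q\,dt=\big[\Delta(a_1F+n_3)+c\dot\phi\big]dt+\big[\Delta(a_2F)+c\Phi\big]dW.$$
The brackets lie in $\mathcal R^{0+}$ and $\mathcal R^{1+}$, respectively, so $q\in\mathcal R^{2+}$. Therefore $c\phi=q-\Delta F\in\mathcal R^{1+}$, and Lemma 5.4 gives
$$\partial_j(c\phi)-c\,\partial_j\phi\in\mathcal N.\tag{5.7}$$

**Step 3.** Now $R\in\mathcal R^{3+}$ by (5.6). Differentiate (5.5), use (5.7), and apply Lemma 5.3 with $V=-c\,\partial_j\phi$. The drift of $V$ belongs to $\mathcal B^{0+}$ by Lemma 5.5. We obtain $\Delta\partial_jP+c\,\partial_j\Phi\in\mathcal R^{1+}$.

By Lemma 5.1(a), $c\,\partial_j\Phi\in\mathcal N$. Thus $\Delta\partial_j(a_2F)\in\mathcal R^{1+}$. Since $F\in\mathcal R^{3+}$, Leibniz' rule yields $\partial_j\Delta F\in\mathcal R^{1+}$. Together with $c\phi=q-\Delta F$ and (5.7), this gives $c\,\partial_j\phi\in\mathcal R^{1+}$. Lemma 5.4 and (5.7) now imply
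$$\Delta(c\phi)-c\Delta\phi\in\mathcal N.$$
Multiplying the equation for $\phi$ by $c$ gives the first equation of (5.4), with $n_1=\Delta(c\phi)-c\Delta\phi-a_2c\Phi$.

**Step 4.** Apply Proposition 5.1 to this first equation, with $p=c\phi$, $P=c\Phi$ and $V=cF=\sum_ic\chi_ih_i$. Since $\sum_ic\chi_ic_i\phi=cX_1$, we obtain the second equation. ∎

## 6. Carleman estimates

We use the following consequence of [3, Theorems 3.1 and 4.1]. These estimates are also stated in [17, Section 5].

**Lemma 6.1.** *Let $G'\subset G$ be nonempty and open, and let $I=(0,T_0)$. There are a nonzero, nonnegative $\eta\in C^4(\overline G)$ and constants $\mu,\lambda_0,C>0$ with the following property. Set*
$$\varphi=\frac{e^{\mu\eta}}{t(T_0-t)},\qquad \theta=\exp\Big(\lambda\,\frac{e^{\mu\eta}-e^{2\mu|\eta|_\infty}}{t(T_0-t)}\Big).$$
*For $\lambda\ge\lambda_0$, $\mathbf f,\mathbf g\in L^2_{\mathcal F}(I;\mathbb L^2)$ and either sign, every mild solution of $d\mathbf X\pm\mathcal A\mathbf X\,dt=\mathbf f\,dt+\mathbf g\,dW$ satisfies*
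$$\lambda^3\|\theta\varphi^{3/2}\mathbf X\|_I^2\le C\big(\lambda^3\|\theta\varphi^{3/2}\chi_{G'}\mathbf X\|_I^2+\|\theta\mathbf f\|_I^2+\lambda^2\|\theta\varphi\mathbf g\|_I^2\big).$$

Here the weights multiply both components of a pair. The estimate also holds on a translated interval $(t_0,t_0+T_0)$, with the same constants. To see this, freeze the Brownian path up to time $t_0$, apply the lemma to the later increments, and integrate over the frozen path.

**Lemma 6.2.** *Let $G'\subset G$ be nonempty and open. Suppose that, on $\overline{I_{\delta/2}}$, finitely many processes satisfy*
$$d\mathbf X_j\pm\mathcal A\mathbf X_j\,dt=\Big(\sum_kA_{jk}\mathbf X_k+\mathbf f_j\Big)dt+\Big(\sum_kD_{jk}\mathbf X_k+\mathbf g_j\Big)dW.$$
*The signs may depend on $j$, and $A_{jk},D_{jk}$ are multiplications by bounded adapted functions on $G$ and $\Gamma$. Then*
$$\sum_j\|\mathbf X_j\|_{I_\delta}\le e^{C/\delta}\sum_j\big(\|\chi_{G'}\mathbf X_j\|_{I_{\delta/2}}+\|\mathbf f_j\|_{I_{\delta/2}}+\|\mathbf g_j\|_{I_{\delta/2}}\big),$$
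*with $C$ independent of $\tau$ and $\delta$.*

*Proof.* Take $T_0=T/4$. On any interval $(t_0,t_0+T_0)\subset I_{\delta/2}$, add the estimates of Lemma 6.1. Since $\varphi$ is bounded below, a fixed large $\lambda$ absorbs the terms containing $A_{jk}$ and $D_{jk}$. The weights are bounded above, and $\theta\varphi^{3/2}\ge e^{-C/\delta}$ on $(t_0+\delta/2,t_0+T_0-\delta/2)$. These smaller intervals have length at least $T/8$, and a bounded number of them cover $I_\delta$. ∎

We can now estimate the coupling term of (4.2).

**Theorem 6.1.** *Under* (A1)–(A3), *there are $C>0$ and $\gamma\in(0,1)$ such that*
$$\|F\|_{I_\delta}+\|c\phi\|_{I_\delta}\le e^{C/\delta}\,\mathcal O^\gamma M(\tau)^{1-\gamma}.$$

*Proof.* All terms in (5.4) are supported in the compact set $\bigcup_i\overline{G_{i,d}}\subset U$. Let $\varrho_\varepsilon$ be a standard spatial mollifier. There is $\varepsilon_0\in(0,1)$ such that $X_j^\varepsilon=\varrho_\varepsilon*X_j$ is supported in $U$ for $\varepsilon\le\varepsilon_0$. Then $(X_j^\varepsilon,0)$ belongs to the domain of $\mathcal A$, and its image is $(\Delta X_j^\varepsilon,0)$.

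Convolving (5.4) gives a system of the form in Lemma 6.2. Its sources are sums of the terms
$$\varrho_\varepsilon*n_j,\qquad \varrho_\varepsilon*(c\Phi),\qquad \varrho_\varepsilon*(kX_j)-kX_j^\varepsilon,\quad k\in\{a_1,a_2,c\}.$$
In $L^2$, the first two kinds are bounded by $\varepsilon^{-r}$ times a negligible quantity, for some $r>0$. Since $X_j,kX_j\in\mathcal B^{0+}$, the last kind is bounded by $\varepsilon^s$ times a moderate quantity, for some $s>0$. The latter bound also holds for $X_j-X_j^\varepsilon$.

Apply Lemma 6.2 with $G'=G\setminus\overline U$, where every $X_j^\varepsilon$ vanishes. For some $\gamma_0\in(0,1)$,
$$\sum_j\|X_j\|_{I_\delta}\le e^{C/\delta}\big(\varepsilon^sM(\tau)+\varepsilon^{-r}\mathcal O^{\gamma_0}M(\tau)^{1-\gamma_0}\big).$$
The choice $\varepsilon=\varepsilon_0(\mathcal O/M(\tau))^{\gamma_0/(r+s)}$ completes the proof. ∎

## 7. Null controllability

Let $\mathcal U_0$ be the space of leaders in one of Theorems 2.1–2.3. In the last case, assume for now that $b\ne0$, so that (A2) holds. Let $\Lambda\boldsymbol\phi_T$ be the orthogonal projection of $(\chi_{G_0}\phi,\Phi,\widehat\Phi)$ onto $\mathcal U_0$. In all three cases, $|\Lambda\boldsymbol\phi_T|_{\mathcal U}\ge\|\chi_U\Phi\|_{(0,T)}$. From now on we consider only numbers $\mathcal O>|\Lambda\boldsymbol\phi_T|_{\mathcal U}$.

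The following deterministic result, proved in [5], is needed only for Theorem 2.3.

**Lemma 7.1.** *For every nonempty open $G'\subset G$, there are $C>0$ and $\vartheta\in(0,1)$ such that*
$$|e^{t\mathcal A}\xi|_{\mathbb L^2}\le e^{C/t}\,|\chi_{G'}e^{t\mathcal A}\xi|_{\mathbb L^2}^{\vartheta}\,|\xi|_{\mathbb L^2}^{1-\vartheta},\qquad \xi\in\mathbb L^2,\quad 0<t\le T.$$

**Proposition 7.1.** *In each of the three cases, $\|\boldsymbol\phi\|_{I_\delta}$ is negligible.*

*Proof.* For any nonempty open $G'\subset G$, Lemma 6.2 gives
$$\|\boldsymbol\phi\|_{I_\delta}\le e^{C/\delta}\big(\|\chi_{G'}\phi\|_{I_{\delta/2}}+\|\boldsymbol\Phi\|_{I_{\delta/2}}+\|F\|_{I_{\delta/2}}\big).\tag{7.1}$$
The last term is negligible by Theorem 6.1.

For Theorem 2.1, take $G'=G_0$. The other two terms are then at most $\mathcal O$. For Theorem 2.2, take $G'=G_i\cap G_{i,d}$. On this set $c\ge\alpha_i/\beta_i$, so the first term is negligible by Theorem 6.1, and the second is at most $\mathcal O$.

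It remains to treat the constant coefficient case.

**Step 1: $\|\boldsymbol\Phi\|_{I_\delta}$ is negligible.** Put $t_*=\tau-\delta/2$. Let $(\mathbf z,\mathbf Z)$ solve (3.2) with $\mathbf z(t_*)=0$ and with source equal to $F$ on $I_{\delta/2}$ and zero elsewhere. Then $\|\mathbf Z\|_{I_\delta}$ is negligible.

Let $(\xi,\Xi)$ solve the $\mathbb L^2$-valued backward equation
$$d\xi=-(a\xi+b\Xi)\,dt+\Xi\,dW,\qquad \xi(t_*)=\boldsymbol\phi(t_*).$$
The norm $\|\Xi\|_{I_\delta}$ is moderate. Since $a$ and $b$ commute with $\mathcal A$, uniqueness for (3.2) gives
$$\boldsymbol\Phi(t)-\mathbf Z(t)=e^{(t_*-t)\mathcal A}\,\Xi(t)\qquad\text{for a.e. }t\in I_{\delta/2}.$$
On $I_\delta$, the restriction of this process to $U$ has negligible norm, and $t_*-t\ge\delta/2$. Lemma 7.1 and Hölder's inequality prove the claim.

Set $\mathcal T(t)=e^{t(\mathcal A+a)}$. Both $F$ and $\boldsymbol\Phi$ now have negligible norms. The mild form of the equation for $\boldsymbol\phi$ therefore shows that
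$$\sup_{\delta\le t\le s\le\tau-\delta}\|\boldsymbol\phi(t)-\mathcal T(s-t)\boldsymbol\phi(s)\|\quad\text{is negligible.}\tag{7.2}$$

**Step 2: $\boldsymbol\phi$ is almost determined by the past.** Let $\delta\le T/40$ and $t_0\in\{\delta,\tau-5\delta\}$. Put $t_j=t_0+j\delta$ and $\Pi=\mathrm{Id}-\mathbb E[\,\cdot\mid\mathcal F_{t_0}]$. Let $\xi_0=\Pi\boldsymbol\phi(t_4)$.

Since $\Pi\boldsymbol\phi(t_0)=0$, (7.2) shows that $\|\mathcal T(4\delta)\xi_0\|$ is negligible. By the spectral theorem,
$$\|\mathcal T(\delta)\xi_0\|\le\|\mathcal T(4\delta)\xi_0\|^{1/4}\|\xi_0\|^{3/4}.$$
Using (7.2) again, we find that $\sup_{t_0\le t\le t_3}\|\Pi\boldsymbol\phi(t)\|$ is negligible.

**Step 3: observation on a follower's control region.** Choose a set of indices $\mathcal J$ that is maximal among those for which $E=\bigcap_{i\in\mathcal J}G_{i,d}$ is nonempty. Put $\mathbf h=\sum_{i\in\mathcal J}\mathbf h_i$ and $\bar c=\sum_{i\in\mathcal J}c_i$. The set $E$ is open and meets no other observation region, so $F=h$ on $E$.

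Choose $s\in(t_2,t_3)$ with $\|F(s)\|\le\delta^{-1/2}\|F\|_{I_\delta}$. The equation for $\mathbf h$ gives
$$\Pi\mathbf h(s)=\int_{t_0}^s\mathcal T(s-t)\big(\bar c\,\Pi\phi(t)\big)dt+b\int_{t_0}^s\mathcal T(s-t)\mathbf h(t)\,dW(t).$$
Restrict this identity to $E$. The left-hand side and the first integral have negligible norms. Since $b\ne0$, Itô's isometry shows that $\|\chi_E\mathcal T(s-\cdot)\mathbf h\|_{(t_0,t_1)}$ is negligible.

By Lemma 7.1 and Hölder's inequality, the same is true without $\chi_E$. We may therefore choose $t\in(t_0,t_1)$ so that $\|\mathcal T(s-t)\mathbf h(t)\|$ is negligible. By (7.2) and self-adjointness, $|\mathbb E\langle\mathbf h(t),\boldsymbol\phi(t)\rangle|^{1/2}$ is negligible.

The two choices of $t_0$ give two such times, $t'\in(\delta,2\delta)$ and $t''\in(\tau-5\delta,\tau-4\delta)$. Itô's formula yields
$$\mathbb E\int_{t'}^{t''}\!\!\int_G\bar c\,\phi^2\,dx\,dt=\Big[\mathbb E\langle\mathbf h,\boldsymbol\phi\rangle\Big]_{t'}^{t''}-\mathbb E\int_{t'}^{t''}\!\!\int_GFh\,dx\,dt.$$
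Hence $\|\chi_{G_i}\phi\|_{I_{5\delta}}$ is negligible for $i\in\mathcal J$. Rename $5\delta$ as $\delta$, and conclude by (7.1) with $G'=G_i$ and Step 1. ∎

**Proposition 7.2.** *In each of the three cases, there are $C,K>0$ such that, with $\rho(t)=e^{K/(T-t)}$,*
$$\|\boldsymbol\phi(0)\|+\sum_i\|\rho^{-1}\mathbf h_i\|_{(0,T)}\le C|\Lambda\boldsymbol\phi_T|_{\mathcal U}.\tag{7.3}$$

*Proof.* Average (4.3) over terminal times in $(\tau-2\delta,\tau-\delta)\subset I_\delta$. By Proposition 7.1, $M(\tau-2\delta)$ is negligible. Thus
$$M(t)\le e^{C/(t'-t)}\,\mathcal O^\gamma M(t')^{1-\gamma},\qquad 3T/4\le t<t'\le T.$$
Fix $t\in[3T/4,T)$. Put $\sigma=1-\gamma/2$, $t_j=T-\sigma^j(T-t)$ and $x_j=\log(M(t_j)/\mathcal O)$. The sequence $(x_j)$ is bounded, and
$$x_j\le\frac{C}{\sigma^j(1-\sigma)(T-t)}+(1-\gamma)x_{j+1}.$$
Since $1-\gamma<\sigma$, iteration gives $x_0\le K/(T-t)$, with $K$ independent of the solution and of $\mathcal O$.

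Let $\mathcal O$ decrease to $|\Lambda\boldsymbol\phi_T|_{\mathcal U}$, and enlarge $K$ to cover $t<3T/4$. We obtain
$$\|\boldsymbol\phi(t)\|\le\rho(t)\,|\Lambda\boldsymbol\phi_T|_{\mathcal U},\qquad 0\le t<T.$$
By (4.3), $\|\mathbf h_i(t)\|\le C\|\boldsymbol\phi(t)\|$, and (7.3) follows. ∎

*Proof of Theorems 2.1–2.3.* By (4.4), a control $u\in\mathcal U_0$ gives $\mathbf y(T)=0$ if and only if
$$\langle u,\Lambda\boldsymbol\phi_T\rangle_{\mathcal U}=-\langle\mathbf y_0,\boldsymbol\phi(0)\rangle-\sum_i\mathbb E\int_0^T\langle y_{i,d},\chi_ih_i\rangle\,dt\qquad\text{for all }\boldsymbol\phi_T.$$
By (7.3), the right-hand side is a well-defined linear functional of $\Lambda\boldsymbol\phi_T$. Its norm is at most $C(|\mathbf y_0|_{\mathbb L^2}+\sum_i\|\rho y_{i,d}\|_{(0,T)})$. Let $\widehat u$ be its Riesz representative in the closure of the range of $\Lambda$. This is a null control with the required bound. Any other null control in $\mathcal U_0$ differs from it by an element orthogonal to that range, so $\widehat u$ minimizes $J$.

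It remains to prove that $b\ne0$ is necessary in Theorem 2.3. Let $b=0$, $y_{i,d}=0$ and $\mathbf y_0=(1,1)$. Then $S\mathbf f(t)=\int_0^t\mathcal T(t-s)\mathbf f(s)\,ds$, so $S$ commutes with expectation. Expectation is an orthogonal projection, and hence it also commutes with $S^*$. When $u_1=0$, we have $\mathbb E\mathbf y^u(t)=e^{at}\mathbf y_0$.

Taking expectations in (4.1) and absorbing gives $\sum_i\|\mathbb Ev_i\|_{(0,T)}\le C\kappa|\mathbf y_0|_{\mathbb L^2}$, whatever $u_2$ is. Consequently,
$$|\mathbb E\mathbf y(T)|_{\mathbb L^2}\ge(e^{aT}-C\kappa)|\mathbf y_0|_{\mathbb L^2},$$
with $C$ depending only on $T$ and $|a|$. The right-hand side is positive for small $\kappa_0$, so no null control exists. ∎

## 8. Conclusion and discussion

Under (A1)–(A3), a leader acting on the noise controls the coupling between the followers and the state. This removes the geometric condition (1.1). In the settings of Theorems 2.2 and 2.3, it also makes the followers supply all the drift needed to reach zero. We close with some comments.

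- Section 5 is an interior argument and uses the boundary condition only through (4.3). The proofs of Theorems 2.1 and 2.2 therefore apply to Dirichlet conditions, with Lemma 6.1 replaced by [18, Lemmas 3.2 and 3.3].
- The assumption $G_{i,d}\Subset G$ provides the compact support used in Theorem 6.1. We have not treated observation regions that reach $\Gamma$.
- Theorem 2.3 shows that the multiplicative noise cannot simply be omitted when $u_1=0$. We make no claim about Theorem 2.1 when $a_2$ degenerates.
- It would be interesting to localize the noise leader for variable coefficients. For a single drift control without followers, a class of analytic noise coefficients is treated in [11].
- We have not determined how the control cost in Theorem 2.3 behaves as $b\to0$ or $\beta_i\to\infty$.
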